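\documentclass[11pt,a4paper]{amsart}
\usepackage[a4paper,textwidth=160mm,textheight=240mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amssymb,microtype}
\usepackage[shortlabels]{enumitem}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\makeatletter
\renewcommand\paragraph{\@startsection{paragraph}{4}{\z@}%
  {-.7\baselineskip}{.3\baselineskip}{\normalfont\bfseries}}
\makeatother

\newcommand{\RR}{\mathbb R}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\NN}{\mathbb N}
\newcommand{\cC}{\mathcal C}
\newcommand{\cL}{\mathcal L}
\newcommand{\id}{\mathrm{id}}
\newcommand{\op}{\mathrm{op}}
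\newcommand{\itr}{\mathtt{it}\,}
\newcommand{\fd}{\mathbf{fd}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ideal}[1]{\langle #1\rangle}
\newcommand{\moves}[1]{\xrightarrow{\,#1\,}}
\DeclareMathOperator{\dom}{dom}

\begin{document}

\title[Completeness of iterative folders]{Iterative folders are complete for differentiating propositional while programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Iterative CHAD, introduced by Lucatelli Nunes, Plotkin and V\'ak\'ar, differentiates a while-loop by folding the transposed derivatives of its body along the execution. The fold comes from \emph{iteration-extensivity}, the principle that substitution along a loop is an initial algebra. We prove that this principle is complete for propositional while programs. These are the programs built by sequencing, branching and iteration from uninterpreted operations on a single finite-dimensional state.

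Consider the expressions formed from the coordinates of the state and uninterpreted functions by ring operations, substitution along such programs, partial differentiation and linear folds, nested in any way. An equation between these expressions holds for all smooth primitives with open domains if and only if it follows from the laws of rings and substitution, the usual rules of differentiation, and the existence and uniqueness of folds. Validity is decidable, though not in primitive recursive time. If programs may use product types or recursion, the valid equations are no longer recursively enumerable.

The proof reads the uniqueness of folds as a Nakayama lemma for loops and combines it with Hilbert's basis theorem.
\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section*{Introduction}

A correctness theorem for automatic differentiation says that one particular program computes a derivative. We often want to replace that program by another, for example by fusing loops, recomputing a quantity, or taking derivatives in a different order. This raises the question of which laws suffice to justify all such equations. Plotkin answered it for expressions without branching or loops: the familiar rules of partial differentiation are complete \cite{Plo20}. We answer it for loops over uninterpreted state transformers.

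\paragraph{From CHAD to equations}
Let $f:X\to Y\sqcup X$ be a loop body, and let $\itr f:X\to Y$ be the loop. Suppose that the loop visits the states $x_0,\dots,x_n$ and then returns $y$. Given a matrix-valued function $M$ on $X$ and a vector-valued function $\psi$ on $Y$, put
\[
 \fd_f(M,\psi)(x_0)=M(x_0)\,M(x_1)\cdots M(x_n)\,\psi(y),
\]
and let $\fd_f(M,\psi)$ be zero where the loop does not return. In coordinates, this is the \emph{iterative folder} with which Lucatelli Nunes, Plotkin and V\'ak\'ar extend Combinatory Homomorphic Automatic Differentiation (CHAD) to loops \cite{LPV25}. If $M$ is the transposed Jacobian of $f$, it is the backward pass of reverse-mode differentiation.

Folders satisfy many equations. In dimension one, for instance, the loop $u=\itr f$ has second derivative
\[
 u''(x_0)=\sum_{i=0}^n\Bigl(\prod_{j<i}f'(x_j)\Bigr)^{2}f''(x_i)\prod_{j>i}f'(x_j).
\]
We can obtain this quantity by differentiating the fold for $u'$, by a single fold of $2\times2$ matrices, or by a fold that starts a second fold at each step to recompute the last product. Likewise, the Jacobian determinant of a loop is the fold of the Jacobian determinant of its body.

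In \cite{LPV25}, folders arise from a universal property called iteration-extensivity, while the equations of iteration are left as a further question. We show that, for propositional programs, this universal property accounts for every valid equation.

\paragraph{Propositional programs}
We work at the level of abstraction of propositional dynamic logic. A program has one state, which is a point of a finite disjoint union of Euclidean spaces. Primitive operations transform or test the whole state and may depend on fixed parameters. They are uninterpreted, so an equation is \emph{valid} if it holds however they are realized by smooth maps on open sets. Programs have variant types and nested loops, but no product types and no recursion.

The expressions that we compare are richer than the programs. They may run several programs from the same state and multiply the results. They may take derivatives of any order, and use any expression as a coefficient of a further fold. They may also ask whether a program returns.

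Our calculus has the computation and uniqueness rules for folders, as in the stronger presentation mentioned in \cite{LPV25}. It also uses two features of the vector-space model of that paper that its target syntax does not require. Scalars have negatives, and they can be restricted to the domain of a program.

\paragraph{The algebraic principle}
The scalar functions on a type $X$ form a commutative ring $R(X)$. A program $f:X\to Y$ induces a substitution map $f^*:R(Y)\to R(X)$, whose values are zero where $f$ is undefined. For a body $f$, the idempotent $e_f=(\itr f)^*1$ records where the loop returns. The uniqueness of folds then takes the form of Nakayama's lemma:
\[
 J\subseteq\ideal{f^*(0,J)}\quad\Longrightarrow\quad e_fJ=0
 \qquad\text{for every finitely generated ideal }J\subseteq R(X).
\]
We would like to apply this to the ideal of all expressions that vanish in every interpretation. Hilbert's basis theorem can supply finite generation. The difficulty is that the rule follows one loop, and only where that loop returns. An expression follows many loops, which may part ways, start further loops, or diverge. We arrange these loops in levels and follow one of the highest level. Every direction that it does not take has fewer active loops of that level, and is dealt with by induction.

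\paragraph{Contributions}
We establish the following results:
\begin{itemize}
\item we express iteration-extensivity by two conditions on rings of scalars, for linear indexed categories with a suitable family of scalars, and show that all rings satisfying these conditions arise in this way (Theorem~\ref{thm:bridge});
\item we prove that, over any field, these conditions are complete for nested folds along propositional programs, with respect to finite structures (Theorem~\ref{thm:complete}) and with respect to any single non-trivial model (Corollary~\ref{cor:maximal});
\item we prove that, together with the rules of differentiation, they are complete for smooth interpretations of propositional programs, and that validity is decidable (Theorem~\ref{thm:main});
\item adapting known reductions, we show that the decision problem is not primitive recursive (Proposition~\ref{prop:hard}), and that product types or recursion rule out any effective complete calculus (Proposition~\ref{prop:limits}).
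\end{itemize}

\paragraph{Conventions and outline}
Throughout, $k$ is a field, and an \emph{algebra} is a commutative unital $k$-algebra, possibly zero. A map of algebras is \emph{multiplicative} if it is $k$-linear and preserves products; it need not preserve $1$. Such maps act entrywise on vectors and matrices. They preserve idempotents and their order, where $p\le p'$ means $pp'=p$. We write $\ideal S$ for the ideal generated by $S$.

An \emph{iterative category} is a category $\cC$ with chosen finite coproducts and operations $\mathtt{it}:\cC(X,Y\sqcup X)\to\cC(X,Y)$. We always assume the fixed point equation $\itr f=[\id,\itr f]\circ f$, and no other law of iteration.

Part~\ref{part:one} translates iteration-extensivity into commutative algebra. Part~\ref{part:two} proves completeness for folders. Part~\ref{part:three} adds differentiation, examines the limits of the result, and discusses related work.

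\part{Iteration-extensivity revisited}\label{part:one}

A linear map between finite-dimensional spaces is a matrix of scalars. We first say what the universal property of a folder means for such matrices. We then compare this description with the indexed categories of \cite{LPV25}.

\section{Scalar models}\label{sec:models}

\subsection{Basic definitions}
An \emph{extensive indexed algebra} over an iterative category $\cC$ assigns an algebra $R(X)$ to each object and, functorially, a multiplicative map $f^*:R(Y)\to R(X)$ to each morphism $f:X\to Y$. We require the coprojections to induce isomorphisms
\[
 R(X_1\sqcup\dots\sqcup X_m)\cong R(X_1)\times\dots\times R(X_m)\qquad(m\ge0),
\]
which we treat as identifications. For a body $f:X\to Y\sqcup X$, the fixed point equation gives
\begin{equation}\label{eq:unfold}
 (\itr f)^*\psi=f^*\bigl(\psi,(\itr f)^*\psi\bigr).
\end{equation}
In particular, the idempotent $e_f=(\itr f)^*1$ satisfies $e_f=f^*(1,e_f)$.

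\begin{definition}[Scalar model]
A \emph{scalar model} is an extensive indexed algebra such that, for every body $f:X\to Y\sqcup X$, every $d\geq 1$ and every $M\in R(X)^{d\times d}$:
\begin{itemize}
\item[(F)] for each $\psi\in R(Y)^d$, there is $v\in R(X)^d$ with $v=M f^*(\psi,v)$ and $e_fv=v$;
\item[(U)] if $z\in R(X)^d$ satisfies $z=Mf^*(0,z)$, then $e_fz=0$.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:basic}
Let $f:X\to Y\sqcup X$ be a body in a scalar model.
\begin{enumerate}[(a)]
\item The vector $v$ in \textup{(F)} is unique; we denote it by $\fd_f(M,\psi)$. Every solution of $w=Mf^*(\psi,w)$ satisfies $e_fw=\fd_f(M,\psi)$. Moreover, $\fd_f(1,\psi)=(\itr f)^*\psi$.
\item The element $e_f$ is the least idempotent $p$ such that $f^*(1,p)\le p$.
\item If $J\subseteq R(X)$ is a finitely generated ideal and $J\subseteq\ideal{f^*(0,J)}$, then $e_fJ=0$.
\end{enumerate}
\end{lemma}
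\begin{proof}
(a) Apply (U) to $w-v$. The last assertion follows from \eqref{eq:unfold} and multiplicativity.

(b) We know that $f^*(1,e_f)=e_f$. Suppose that $f^*(1,p)\le p$, and put $z=e_f(1-p)$. Since $(0,z)=(1,e_f)-(1,e_f)(1,p)$, we have $f^*(0,z)=e_f-e_ff^*(1,p)$. Hence $(1-p)f^*(0,z)=z$, and (U) gives $z=e_fz=0$.

(c) Let $z$ be a vector of generators of $J$. The entries of $f^*(0,z)$ generate $\ideal{f^*(0,J)}$. Thus $z=Mf^*(0,z)$ for some $M$, and (U) applies.
\end{proof}

\subsection{Concrete models}
The \emph{function model} lies over sets and partial functions, with their usual iteration. Here $R(X)=k^X$, and $f^*\psi$ is $\psi\circ f$ extended by zero. Condition (F) holds by the product formula of the introduction. If the loop returns after visiting $x_0,\dots,x_n$, the premise of (U) gives $z(x_0)=M(x_0)\cdots M(x_n)\,0$. So (U) holds too.

The \emph{germ model} lies over finite disjoint unions of Euclidean spaces and smooth maps defined on open subsets. These maps are closed under iteration, because inputs near one on which a loop returns take the same number of steps. Here $k\subseteq\RR$, and an element of $R(X)$ assigns to each $x\in X$ a germ at $x$ of a smooth real function. No compatibility between different points is required. The germ of $f^*\psi$ at $x$ is $\psi_{f(x)}\circ f$ if $f(x)$ is defined, and zero otherwise. Conditions (F) and (U) follow as before, by induction on the number of steps.

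A smooth function on an open subset gives an element of the germ model, by taking the zero germ outside its domain. Partial derivatives act germ by germ, so they agree with the ordinary ones on that domain. Taking the value of each germ at its base point maps the germ model to the real function model, and commutes with substitution and folders.

\section{Scalar models and indexed categories}

Let $\cL:\cC^{\op}\to\mathsf{Cat}$ be a strictly indexed category that is \emph{extensive}, meaning that it takes finite coproducts to products. A body $f:X\to Y\sqcup X$ gives a functor
\[
 H_f:\cL(Y)\times\cL(X)\cong\cL(Y\sqcup X)\xrightarrow{\cL(f)}\cL(X).
\]
The fixed point equation gives $H_f(E,\cL(\itr f)E)=\cL(\itr f)E$. We call $\cL$ \emph{canonically iteration-extensive} if the identity of this object is an initial $H_f(E,-)$-algebra, for all $f$ and $E$. This is the form of iteration-extensivity established for the enriched models in \cite[Section~4]{LPV25}. We call $\cL$ \emph{linear} if its fibres are $k$-linear categories with finite biproducts and its substitution functors are $k$-linear.

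\begin{definition}[Line]
A \emph{line} in a linear indexed category $\cL$ consists of objects $I_X\in\cL(X)$ with commutative endomorphism algebras, together with morphisms
\[
 \delta_f:\cL(f)I_Y\to I_X,\qquad \sigma_f:I_X\to\cL(f)I_Y\qquad(f:X\to Y)
\]
such that $\sigma_f\delta_f=\id$, $\delta_{g\circ f}=\delta_f\circ\cL(f)(\delta_g)$ and $\sigma_{g\circ f}=\cL(f)(\sigma_g)\circ\sigma_f$. We require $\delta_f$ and $\sigma_f$ to be identities when $f$ is an identity or a coprojection.
\end{definition}

The concrete model of \cite{LPV25} consists of families of vector spaces, where substitution gives the zero space at undefined points. The constant families $\RR$ form a line in it. Both $\delta_f$ and $\sigma_f$ are the identity where $f$ is defined and zero elsewhere.

\begin{theorem}[Iteration-extensivity in coordinates]\label{thm:bridge}\leavevmode
\begin{enumerate}[(a)]
\item Let $\cL$ be linear and canonically iteration-extensive, with a line. Then $R(X)=\operatorname{End}(I_X)$, with $f^*\psi=\delta_f\circ\cL(f)(\psi)\circ\sigma_f$, is a scalar model.
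\item Every scalar model arises in this way.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) The equations for a line make $f^*$ multiplicative and functorial, and $R$ is extensive because $\cL$ is. Fix a body $f$, and put $u=\itr f$ and $U=\cL(u)I_Y$. Restricting along the coprojections shows that $\sigma_{[\id,u]}=(\id,\sigma_u)$. Hence $\sigma_u=H_f(\id,\sigma_u)\circ\sigma_f$.

Regard vectors in $R(X)^d$ as morphisms $I_X\to I_X^d$. Since $e_f=\delta_u\sigma_u$ and $\sigma_u\delta_u=\id$, the assignment $m\mapsto m\sigma_u$ is a bijection from morphisms $U\to I_X^d$ to vectors $v$ with $e_fv=v$. Given $M$ and $\psi$, consider the algebra
\[
 \alpha=M\circ\delta_f^d\circ H_f(\psi,\id):H_f(I_Y,I_X^d)\to I_X^d,
\]
where $\delta_f^d$ applies $\delta_f$ to each summand of the biproduct. Then
\[
 \alpha\circ H_f(\id,m)\circ\sigma_u
 =M\circ\delta_f^d\circ H_f(\psi,m\sigma_u)\circ\sigma_f
 =Mf^*(\psi,m\sigma_u).
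\]
So $m$ is an algebra morphism exactly when $m\sigma_u$ satisfies (F). By initiality, (F) has exactly one solution. If $z=Mf^*(0,z)$, multiplying by $e_f=f^*(1,e_f)$ shows that $e_fz$ is a solution for $\psi=0$. Since $0$ is another, (U) follows.

(b) Let the objects of $\cL(X)$ be the idempotent $\NN\times\NN$ matrices over $R(X)$ with finitely many non-zero entries. A morphism $E\to E'$ is a matrix $m$ with $m=E'mE$, and $\cL(f)$ applies $f^*$ entrywise. This indexed category is extensive and linear, with block sums as biproducts. Let $I_X$ be the matrix whose only entry is $1$, in the first diagonal position, and put $\delta_f=\sigma_f=f^*I_Y$. This is a line, and its scalars are $R$.

For initiality, put $U=(\itr f)^*E$ and let $\alpha:H_f(E,E')\to E'$ be an algebra. An algebra morphism $U\to E'$ is a matrix $m$ with $m=\alpha f^*(E,m)$ and $m=E'mU$. The second equation implies $e_fm=m$. By Lemma~\ref{lem:basic}(a), applied to each column, there is exactly one $m$ with $m=\alpha f^*(E,m)$ and $e_fm=m$. It satisfies $E'm=m$ because $E'\alpha=\alpha$. Since $U=f^*(E,U)$, we also have $mU=\alpha f^*(E,mU)$, so $mU=m$ by uniqueness.
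\end{proof}

The construction in (b) represents dependent types by idempotents, as is done for total programs in \cite{LSV26}. The theorem shows that (F) and (U) are exactly what this representation needs in order to support loops.

\part{Completeness for iterative folders}\label{part:two}

We now turn (F) and (U) into a calculus and prove it complete. Derivatives play no role in this part. When we return to them, the derivatives of the primitives will be treated as further observable quantities.

\section{The calculus of folders}\label{sec:calculus}

\subsection{Programs and scalars}
A \emph{signature} has finitely many \emph{sorts} $A,B,\dots$ and finitely many \emph{primitives} $\op:A\to B_1\sqcup\dots\sqcup B_m$. A \emph{branch} $a:A\to B_i$ is a primitive together with a choice of $i$. Some primitives, with $B_1=\dots=B_m=A$, are designated as \emph{tests}. The branches of the other primitives are called \emph{moves}.

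For each sort $A$, the signature also specifies a set $\Omega_A$ of \emph{labels} and a subalgebra $O_A\subseteq k^{\Omega_A}$ of \emph{observables}. Each branch $a$ out of $A$ has an idempotent $\bar a\in O_A$, its \emph{guard}. Distinct branches of the same primitive have orthogonal guards. A label thus records what can be seen at a state without moving, including which branch, if any, each primitive takes.

\emph{Types} are finite lists of sorts, written as coproducts. \emph{Programs} are generated from primitives, identities and coprojections by composition, finite copairing and iteration.

A \emph{scalar} of type $A_1\sqcup\dots\sqcup A_m$ is a tuple of scalars of sorts $A_1,\dots,A_m$. The scalars of sort $A$ are generated from $O_A$ by the algebra operations and by taking components of sort $A$ of the expressions $f^*\psi$ and $\fd_f(M,\psi)$. Here $f$ is a program, and the entries of $M$ and $\psi$ are scalars of the appropriate types. For the $i$-th branch $a$ of $\op$, we write $a^*\varphi$ for $\op^*(0,\dots,\varphi,\dots,0)$, with $\varphi$ in position $i$.

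\begin{definition}[Calculus of folders]\label{def:calculus}
Equations between scalars are derived by equational logic from the following axioms and rule:
\begin{enumerate}[(i)]
\item the scalars of each sort form an algebra, and each $f^*$ is multiplicative;
\item $\id^*\psi=\psi$, $(g\circ f)^*\psi=f^*g^*\psi$, $\iota_i^*(\psi_1,\dots,\psi_m)=\psi_i$, and
$[f_1,\dots,f_m]^*\psi=(f_1^*\psi,\dots,f_m^*\psi)$;
\item Equation~\eqref{eq:unfold}, the two equations of (F) for $v=\fd_f(M,\psi)$, and the rule (U);
\item $a^*\varphi=(a^*1)\varphi$ for each branch $a$ of a test;
\item the inclusion of $O_A$ is a unital algebra homomorphism, and $a^*1=\bar a$ for each branch $a$.
\end{enumerate}
\end{definition}

\subsection{Interpretations and finite structures}
An \emph{interpretation} in a scalar model chooses objects for the sorts, morphisms for the primitives, and scalars for the observables, so that (iv) and (v) hold. Derivable equations hold under every interpretation.

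A \emph{finite structure} consists of a finite set $W_A$ of \emph{points} for each sort, a label in $\Omega_A$ for each such point, and a partial function $W_A\rightharpoonup W_B$ for each move $a:A\to B$. This function must be defined exactly at the points whose label $\omega$ has $\bar a(\omega)=1$. A test takes the branch prescribed by the label, if there is one, and leaves the point unchanged. In this way, a finite structure is an interpretation in the function model. A scalar is \emph{null} if it vanishes at every point of its sort in every finite structure.

\begin{theorem}[Completeness for folders]\label{thm:complete}
For every field and every signature, the equation $\varphi=0$ is derivable if and only if $\varphi$ is null.
\end{theorem}

Until the end of the proof, $R(X)$ denotes the algebra of scalars of type $X$ modulo derivable equality. Lemma~\ref{lem:basic} holds for it, since its proof uses only (i)--(iii). By soundness, the null elements form an ideal of $R(A)$. We must show that this ideal is zero.

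\section{Flowcharts and towers}

\subsection{Flattening programs}
We first replace nested loops by single loops with simple bodies. This is a version of the classical normal form for flowcharts \cite{Elg75,BE93}. We give the proof because we have assumed no equations for nested loops, and because the folders must be flattened too.

A \emph{wiring} is a program that sends each summand of its domain to a summand of its codomain by a coprojection. A \emph{flowchart} is a body $f:Q\to Y\sqcup Q$ given as a copairing of components $f_q$, one for each sort $A_q$ in the list $Q$. We call the indices $q$ \emph{control states}. Each $f_q$ must be one of the following: a coprojection into $Y$ (an \emph{exit}), a coprojection into $Q$ (a \emph{jump}), or a primitive followed by a wiring into $Q$ (a \emph{call}).

A program $g:X\to Y$ is \emph{flat} if $g^*=s^*(\itr f)^*$, as maps $R(Y)\to R(X)$, for some flowchart $f:Q\to Y\sqcup Q$ and some wiring $s:X\to Q$.

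\begin{lemma}\label{lem:flatfold}
Let $g:X\to Y\sqcup X$ be flat. There is a flowchart $\tilde f$ with control states $X\sqcup Q$ such that, for all $M$ and $\psi$, the vector $\fd_g(M,\psi)$ is the $X$-component of $\fd_{\tilde f}((M,1),\psi)$.
\end{lemma}
\begin{proof}
Write $g^*=s^*F$, where $F=(\itr f)^*$ for a flowchart $f:Q\to Y\sqcup X\sqcup Q$. Let $\tilde f$ jump along $s$ on $X$ and act as $f$ on $Q$, so that the exits into $X$ become jumps. Thus
\[
 \tilde f^*(\psi,v,w)=\bigl(s^*w,\ f^*(\psi,v,w)\bigr).
\]
Put $v=\fd_g(M,\psi)$ and $w=F(\psi,v)$. Then $v=Ms^*w$ and $w=f^*(\psi,v,w)$. So $(v,w)$ satisfies the first equation of (F) for $\tilde f$ and $(M,1)$.

For the second equation, write $e_{\tilde f}=(p,r)$. Then $p=s^*r$ and $r=f^*(1,p,r)$. Lemma~\ref{lem:basic}(a) gives $F(1,p)=e_fr\le r$. Hence $g^*(1,p)\le s^*r=p$, and $e_g\le p$ by Lemma~\ref{lem:basic}(b). Therefore $pv=v$. It follows that $F(1,p)\,w=F(\psi,pv)=w$, and so $rw=w$.
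\end{proof}

\begin{lemma}\label{lem:flat}
Every program is flat.
\end{lemma}
\begin{proof}
Wirings and primitives are flat: use a flowchart consisting of exits, or of one call followed by exits, and apply \eqref{eq:unfold}. If $g$ is a flat body, then $\itr g$ is flat by Lemma~\ref{lem:flatfold} with $M=1$.

Flat programs are clearly closed under precomposition with wirings. To postcompose with a wiring $\rho$, redirect the exits of $f$ along $\rho$. The resulting flowchart $f'$ has $f'^*(\psi,w)=f^*(\rho^*\psi,w)$. As $\rho^*1=1$, Lemma~\ref{lem:basic}(b) gives $e_{f'}=e_f$. Lemma~\ref{lem:basic}(a) then gives $(\itr f')^*=(\itr f)^*\rho^*$.

For $g_1\sqcup g_2$, place the flowcharts $f_1$ and $f_2$ side by side to obtain $f$. The same two parts of Lemma~\ref{lem:basic} give $e_f=(e_{f_1},e_{f_2})$ and $(\itr f)^*=(\itr f_1)^*\times(\itr f_2)^*$. A copairing is such a sum followed by a wiring.

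Finally, let $g_1:X\to Y$ and $g_2:Y\to Z$ be flat. Let $g:X\sqcup Y\to Z\sqcup X\sqcup Y$ be $g_1\sqcup g_2$ followed by the evident wiring. If $(\itr g)^*\psi=(v_X,v_Y)$, then \eqref{eq:unfold} gives $v_X=g_1^*v_Y$ and $v_Y=g_2^*\psi$. So $g_2\circ g_1$ induces the same map as the flat program $(\itr g)\circ\iota_X$.
\end{proof}

\subsection{Towers}
Folders may also be nested through their coefficients. We keep this nesting and record its order.

\begin{definition}[Tower]
A \emph{tower} consists of finitely generated subalgebras $O'_A\subseteq O_A$ containing the guards, and of vectors $\fd_{f_i}(M_i,\psi_i)$ for $1\le i\le N$, where the $f_i$ are flowcharts with disjoint sets $Q_i$ of control states. A control state $q\in Q_i$ has \emph{level} $i$. We write $e_q$ and $v_q$ for the $q$-components of $e_{f_i}$ and $\fd_{f_i}(M_i,\psi_i)$.

Let $R_i(A)\subseteq R(A)$ be the subalgebra generated by $O'_A$, and by the $e_q$ and the entries of the $v_q$ for all $q$ of sort $A$ and level at most $i$. We require the entries of $M_i$ and $\psi_i$ to have all their components in $R_{i-1}$.
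\end{definition}

\begin{lemma}\label{lem:tower}
Every scalar of sort $A$ belongs to $R_N(A)$ for some tower.
\end{lemma}
\begin{proof}
We use induction on the scalar. Towers can be concatenated, so we may assume that all its immediate subexpressions lie in one tower. Observables and algebra operations need no new level. By Lemmas~\ref{lem:flatfold} and~\ref{lem:flat}, a component of $g^*\psi$ or of $\fd_g(M,\psi)$ is a component of a fold along a flowchart. The coefficients of this fold are entries of $M$ and $\psi$, or $0$ or $1$. We add it as a new level.
\end{proof}

\subsection{One-step expansions}
Fix a tower. An \emph{atom} of sort $A$ is an atom $\gamma$ of the finite Boolean algebra generated by the guards in $O_A$. The atoms are orthogonal, and their sum is $1$. A branch $a$ is \emph{enabled} by $\gamma$ if $\gamma\le\bar a$. If it is not, then $\gamma\,a^*\varphi=\gamma\bar a\,a^*\varphi=0$ for all $\varphi$.

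A \emph{silent step} under $\gamma$ is a jump, or a call of a test followed along its enabled branch. It does not change the sort. For a control state $q$ of sort $A$ in a flowchart $f$, the axioms give
\begin{equation}\label{eq:step}
 \gamma\,f^*(\psi,w)_q=
 \begin{cases}
 \gamma\,\psi_j&\text{if $q$ exits to the $j$-th summand},\\
 \gamma\,w_{q'}&\text{if $q$ takes a silent step to $q'$},\\
 \gamma\,a^*w_{q'}&\text{if $q$ is a call with an enabled move $a$ leading to $q'$},\\
 0&\text{if $q$ is a call with no enabled branch}.
 \end{cases}
\end{equation}
Follow the silent steps from $q$ under $\gamma$. If they reach an exit, we say that $q$ \emph{halts}. If they reach a call with an enabled move $a$ leading to $q'$, we write $q\moves{\gamma,a}q'$. In the remaining cases, including when they continue forever, we say that $q$ \emph{fails}.

\begin{lemma}\label{lem:expand}
Let $q$ have sort $A$ and level $i$, and let $\gamma$ be an atom of sort $A$.
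\begin{enumerate}[(a)]
\item If $q$ halts, then $\gamma e_q=\gamma$ and $\gamma v_q=\gamma b$ for a vector $b$ over $R_{i-1}(A)$.
\item If $q\moves{\gamma,a}q'$, then $\gamma e_q=\gamma\,a^*e_{q'}$ and $\gamma v_q=\gamma M'a^*v_{q'}$ for a matrix $M'$ over $R_{i-1}(A)$.
\item If $q$ fails, then $\gamma e_q=0$.
\end{enumerate}
\end{lemma}
\begin{proof}
If the silent steps stop, apply \eqref{eq:step} at each step to the equations $e_{f_i}=f_i^*(1,e_{f_i})$ and $v=M_if_i^*(\psi_i,v)$. This gives all the claims, with $M'$ a product of components of $M_i$.

For the remaining case, let $1-p_q$ be the sum of the atoms under which the silent steps from $q$ never stop. Under such an atom $\gamma$, the next control state $q'$ has the same property. So $\gamma f_i^*(1,p)_q=\gamma p_{q'}=0$. Thus $f_i^*(1,p)\le p$, and Lemma~\ref{lem:basic}(b) gives $e_q\le p_q$.
\end{proof}

\begin{lemma}[Nakayama's lemma for a flowchart]\label{lem:nakayama}
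Fix a level $i$ and finitely generated ideals $J_q\subseteq R(A_q)$ for $q\in Q_i$. Suppose that $\gamma J_q\subseteq\ideal{a^*J_{q'}}$ whenever $q\moves{\gamma,a}q'$, and that $\gamma J_q=0$ whenever $q$ halts or fails under $\gamma$. Then $e_qJ_q=0$ for every $q\in Q_i$.
\end{lemma}
\begin{proof}
Let $J'_q$ be the sum of the ideals $\ideal{\gamma\,a^*J_{q'}}$ over all transitions $q\moves{\gamma,a}q'$. It is finitely generated and contains $J_q$. By Lemma~\ref{lem:basic}(c), it suffices to show that $J'=\prod_qJ'_q$ is contained in $\ideal{f_i^*(0,J')}$.

We check this in each component $q$ and under each atom $\gamma$, using \eqref{eq:step}. If $q$ halts or fails, then $\gamma J'_q=0$. If $q$ takes a silent step to $q_1$, then $\gamma J'_q=\gamma J'_{q_1}$. If $q$ is itself a call with an enabled move $a$ leading to $q'$, then $\gamma J'_q=\ideal{\gamma\,a^*J_{q'}}\subseteq\ideal{\gamma\,a^*J'_{q'}}$.
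\end{proof}

\section{Proof of completeness}

\subsection{Configurations}
We keep the tower fixed. A \emph{configuration} of sort $A$ is a pair $(P,Z)$ of sets of control states of sort $A$. It describes the situation in which the loops started at $P$ return and those started at $Z$ do not. Put
\[
 \eps(P,Z)=\prod_{q\in P}e_q\prod_{q\in Z}(1-e_q).
\]
Let $D(P,Z)$ be $\eps(P,Z)$ times the subalgebra generated by $O'_A$ and the entries of the $v_q$ with $q\in P$. It is a finitely generated algebra with unit $\eps(P,Z)$. Its null elements form an ideal $K(P,Z)$ of $D(P,Z)$, which is finitely generated by Hilbert's basis theorem. Our aim is to prove that $K(P,Z)=0$.

An atom $\gamma$ is \emph{compatible} with $(P,Z)$ if, under $\gamma$, no state of $P$ fails and no state of $Z$ halts. For each move $a$ enabled by $\gamma$, put
\[
 P_a=\{q':q\moves{\gamma,a}q'\text{ for some }q\in P\},
\]
and define $Z_a$ in the same way. By Lemma~\ref{lem:expand} and the equation $\gamma\,a^*1=\gamma$, we have
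\begin{equation}\label{eq:unit}
 \gamma\,\eps(P,Z)=
 \begin{cases}
 \gamma\prod_a a^*\eps(P_a,Z_a)&\text{if $\gamma$ is compatible with $(P,Z)$},\\
 0&\text{otherwise}.
 \end{cases}
\end{equation}
Here and below, $a$ ranges over the moves enabled by $\gamma$.

\subsection{Independence of successors}
The label of a point and the structures reached by its different moves can be chosen independently. We express this by a tensor product over $k$.

\begin{lemma}\label{lem:tensor}
Let $\gamma$ be an atom of sort $A$. For each enabled move $a:A\to B_a$, let $D_a\subseteq R(B_a)$ be a linear subspace, and let $K_a$ be its subspace of null elements. Define
\[
 \mu:\gamma O'_A\otimes\bigotimes_aD_a\to R(A),\qquad
 r\otimes\bigotimes_a\varphi_a\mapsto r\prod_aa^*\varphi_a .
\]
Then every null element of the image of $\mu$ belongs to $\sum_a\ideal{a^*K_a}$.
\end{lemma}
\begin{proof}
Choose linear complements $D_a=C_a\oplus K_a$, and suppose that $\mu(\xi)$ is null. Write $\xi=\xi_0+\xi_1$, where $\xi_0\in\gamma O'_A\otimes\bigotimes_aC_a$, and $\xi_1$ is a sum of pure tensors, each with a factor in some $K_a$. Then $\mu(\xi_1)$ is null and belongs to $\sum_a\ideal{a^*K_a}$. So $\mu(\xi_0)$ is null, and it suffices to show that $\xi_0=0$.

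Choose a label $\omega$ with $\gamma(\omega)=1$. For each $a$, choose a point $w_a$ of sort $B_a$ in some finite structure. Take the disjoint union of these structures, and add a point with label $\omega$ whose $a$-successor is $w_a$. The values of scalars at the old points do not change, since no execution from them reaches the new point. Hence the value of $\mu(\xi_0)$ at the new point is
\[
 \Bigl(\mathrm{ev}_\omega\otimes\bigotimes_a\mathrm{ev}_{w_a}\Bigr)(\xi_0)=0 .
\]
The functionals $\mathrm{ev}_\omega$ separate the elements of $\gamma O'_A\subseteq k^{\Omega_A}$, and the functionals $\mathrm{ev}_{w_a}$ separate those of $C_a$. Over a field, tensor products of separating families of functionals are separating. Therefore $\xi_0=0$.
\end{proof}

\subsection{Configurations in which no loop returns}
Rule (U) says nothing where a loop does not return. For these configurations, we instead build a finite structure out of the consistent ones, as in completeness proofs for dynamic logic \cite{KP81}.

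\begin{lemma}\label{lem:base}
For every $Z$, we have $K(\varnothing,Z)=0$.
\end{lemma}
\begin{proof}
We first show that $\eps(\varnothing,Z)$ is null only if it is zero. Take as points of sort $A$ the sets $Z$ of control states of sort $A$ with $\eps(\varnothing,Z)\ne0$. For each point $Z$, choose an atom $\gamma$ with $\gamma\,\eps(\varnothing,Z)\neq0$, and give $Z$ a label $\omega$ with $\gamma(\omega)=1$. By \eqref{eq:unit}, the atom $\gamma$ is compatible and each $Z_a$ is again a point. Let $Z_a$ be the $a$-successor of $Z$. This defines a finite structure.

Start a flowchart at a control state $q\in Z$ and at the point $Z$. By compatibility, it either fails, or moves to a control state in $Z_a$ at the point $Z_a$. So it never exits, and $e_q$ vanishes at $Z$. Thus $\eps(\varnothing,Z)$ has value $1$ at $Z$.

Now let $\varphi=\eps(\varnothing,Z)\,r$ be null, with $r\in O'_A$, and let $\gamma$ be an atom. If $\gamma$ is not compatible, then $\gamma\varphi=0$. Otherwise, \eqref{eq:unit} shows that $\gamma\varphi$ lies in the image of $\mu$ for the subspaces $D_a=k\,\eps(\varnothing,Z_a)$. We have just shown that these have $K_a=0$. So $\gamma\varphi=0$ by Lemma~\ref{lem:tensor}. Summing over the atoms gives $\varphi=0$.
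\end{proof}

\subsection{Following a loop of the highest level}
If $P\neq\varnothing$, the \emph{rank} of $(P,Z)$ is $(i,m)$, where $i$ is the highest level occurring in $P$ and $m=|P\cap Q_i|$. If $P=\varnothing$, the rank is $(0,0)$. Ranks are ordered lexicographically. A configuration of sort $A$ and rank $(i,m)$ is \emph{saturated} if $P\cup Z$ contains every control state of sort $A$ and level less than $i$.

Saturation accounts for the loops that the coefficients of a fold may start. These have lower levels, so adding them does not change the rank.

\begin{lemma}\label{lem:descend}
Let $(P,Z)$ be saturated, with $P\ne\varnothing$, and let $\gamma$ be compatible with it. Then
\[
 \gamma K(P,Z)\subseteq\sum_a\ideal{a^*K(P_a,Z_a)}.
\]
\end{lemma}
\begin{proof}
Let $S$ be the image of $\mu$ for $D_a=D(P_a,Z_a)$. By Lemma~\ref{lem:tensor}, it suffices to show that $\gamma D(P,Z)\subseteq S$. The subspace $S$ is closed under products. By \eqref{eq:unit}, its unit is $\eta=\gamma\,\eps(P,Z)$. Hence
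\[
 S'=\{\varphi\in R(A):\eta\varphi\in S\}
\]
is a subalgebra of $R(A)$. By the definition of $\mu$, it contains $O'_A$ and the entries of $a^*v_{q'}$ for $q'\in P_a$. It contains $e_q$ for $q\in P\cup Z$, since $\eta e_q$ is $\eta$ or $0$. It also contains the entries of $v_q$ for $q\in Z$, since $\eta v_q=\eta e_qv_q=0$.

We show that $S'$ contains the entries of $v_q$ for $q\in P$, by induction on the level $j$ of $q$. Saturation and the induction hypothesis give $R_{j-1}(A)\subseteq S'$. The state $q$ does not fail. So, by Lemma~\ref{lem:expand}, $\eta v_q$ is either $\eta b$ or $\eta M'a^*v_{q'}$, where $b$ and $M'$ have entries in $R_{j-1}(A)$ and $q'\in P_a$. In both cases its entries lie in $S$. It follows that $\gamma D(P,Z)\subseteq\eta S'\subseteq S$.
\end{proof}

\begin{proposition}\label{prop:kernel}
For every configuration, $K(P,Z)=0$.
\end{proposition}
\begin{proof}
We use induction on the rank. Lemma~\ref{lem:base} covers rank $(0,0)$. Fix a rank $(i,m)$ with $i\ge1$, and assume the result for all smaller ranks.

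For $q\in Q_i$, let $J_q$ be the ideal of $R(A_q)$ generated by the $K(P,Z)$ for all configurations of rank $(i,m)$ with $q\in P$. There are finitely many configurations, and each $K(P,Z)$ is finitely generated over $D(P,Z)$. So $J_q$ is finitely generated. Also, $e_q$ acts as the identity on $J_q$.

The saturated configurations already generate $J_q$. Indeed, let $\varphi\in K(P,Z)$. Then $\varphi$ is the sum of the elements $\eps(P',Z')\varphi$, where $(P',Z')$ ranges over all ways of distributing the missing control states of lower level between $P$ and $Z$. Each $(P',Z')$ is saturated of the same rank, and $\eps(P',Z')\varphi\in K(P',Z')$.

So let $(P,Z)$ be saturated of rank $(i,m)$, with $q\in P\cap Q_i$, and let $\gamma$ be an atom. If $\gamma$ is not compatible, then $\gamma K(P,Z)=0$. Otherwise, Lemma~\ref{lem:descend} applies. Transitions preserve levels, and each control state has at most one transition under $\gamma$. Hence $(P_a,Z_a)$ has rank at most $(i,m)$. Equality is possible only if all $m$ states of $P\cap Q_i$ move along $a$.

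By the induction hypothesis, a summand in Lemma~\ref{lem:descend} is therefore zero unless its configuration has rank $(i,m)$ and $q\moves{\gamma,a}q'$ for some $q'$. In that case $q'\in P_a$, so $K(P_a,Z_a)\subseteq J_{q'}$. This verifies the hypotheses of Lemma~\ref{lem:nakayama}. We conclude that $J_q=e_qJ_q=0$ for all $q\in Q_i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:complete}]
Let $\varphi$ be null, of sort $A$. By Lemma~\ref{lem:tower}, choose a tower with $\varphi\in R_N(A)$. As $(P,Z)$ ranges over the partitions of the set of all control states of sort $A$ into two possibly empty parts, the idempotents $\eps(P,Z)$ sum to $1$. For such a partition, $\eps(P,Z)e_q$ is $\eps(P,Z)$ or $0$, and $\eps(P,Z)v_q=0$ for $q\in Z$. Hence $\eps(P,Z)\varphi\in K(P,Z)$, and Proposition~\ref{prop:kernel} gives $\varphi=0$. The converse is soundness.
\end{proof}

\subsection{Every non-trivial model is complete}
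Finite structures can be built from coproducts in any model. As a result, no further law can hold for all programs and scalars unless every scalar is zero.

\begin{corollary}\label{cor:maximal}
Let $R$ be a scalar model with $R(X)\ne0$ for some object $X$. An equation is derivable if and only if it holds under every interpretation in $R$.
\end{corollary}
\begin{proof}
The body $\iota_X:X\to Y\sqcup X$ has $e_{\iota_X}=0$, by Lemma~\ref{lem:basic}(b). So $\bot=\itr\iota_X$ satisfies $\bot^*=0$. Given a finite structure, interpret each sort $A$ as the coproduct of one copy of $X$ for each point of $W_A$. Interpret each primitive by the corresponding coprojections, using $\bot$ where it is undefined. Interpret the observables through the injections $j:k^{W_A}\to R(X)^{W_A}$.

These injections commute with substitution along primitives and coprojections. This property is preserved by composition and copairing. Suppose that it holds for a body $f$, and let $p$ be the image under $j$ of the indicator of the set on which its loop returns. Then $f^*(1,p)=p$, so $e_f\le p$. By finiteness, $p$ is obtained from $0$ by finitely many applications of the monotone map $f^*(1,-)$, which fixes $e_f$. So $p=e_f$. By Lemma~\ref{lem:basic}(a), $j$ commutes with $\fd_f$ and with $(\itr f)^*$.

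Thus $j$ preserves the value of every scalar. An equation that holds under all interpretations in $R$ therefore holds in all finite structures, and Theorem~\ref{thm:complete} applies.
\end{proof}

\part{Differentiating while programs}\label{part:three}

We now add partial derivatives. We need no axiom for the derivative of a loop or of a folder, because uniqueness determines both. This lets us move all derivatives onto the primitives and apply Part~\ref{part:two}.

\section{The differential calculus and its completeness}

\subsection{Syntax and semantics}
From now on, $k=\QQ$. A \emph{differential signature} has sorts, primitives and tests as in Section~\ref{sec:calculus}. In place of labels, it specifies a number $\ell\ge0$ of parameters and, for each sort $A$, a dimension $n_A\ge1$ and finitely many \emph{function symbols} $h$. A primitive that is not a test and has a single branch may be designated \emph{total}.

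A \emph{smooth interpretation} takes $A$ to $\RR^\ell\times\RR^{n_A}$, with coordinates $(\theta,x)$. It takes function symbols to smooth real functions, and primitives to smooth maps on open subsets that leave $\theta$ unchanged. Tests must also leave $x$ unchanged, and total primitives must be defined everywhere. The interpretation is \emph{polynomial} if the function symbols are polynomials and each move is the restriction of a polynomial map.

Let $\Lambda=\{\theta_1,\dots,\theta_\ell\}\cup\{1,\dots,\max_An_A\}$ be the set of \emph{directions}. The \emph{differential scalars} of sort $A$ are generated from rational numbers, the coordinates $x_1,\dots,x_{n_A}$ and the function symbols. The operations are those of Section~\ref{sec:calculus}, together with $\partial_i$ for $i\in\Lambda$. Thus we may differentiate with respect to the parameters, but the parameters are not themselves scalars. Under a smooth interpretation, a differential scalar denotes an element of the germ model. We take $\partial_j$ to be zero on the sort $A$ when $j>n_A$.

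We now write $\bar a$ as an abbreviation for $a^*1$. The \emph{transposed Jacobian} of a move $a:A\to B$ is the $\Lambda\times\Lambda$ matrix
\[
 T^a_{ij}=\begin{cases}
 \partial_i(a^*x_j)&\text{if }j\in\{1,\dots,n_B\},\\
 \bar a&\text{if $j$ is a parameter and $i=j$},\\
 0&\text{otherwise}.
 \end{cases}
\]

\begin{definition}[Differential calculus of folders]\label{def:diff}
The calculus consists of (i)--(iv) of Definition~\ref{def:calculus}, the equations $\bar a=1$ for total primitives, and the following axioms:
\begin{enumerate}[(d1)]
\item the $\partial_i$ are commuting $\QQ$-linear derivations;
\item $\partial_jx_j=1$, $\partial_ix_j=0$ for $i\ne j$, and $\partial_j\varphi=0$ for $\varphi$ of sort $A$ and $j>n_A$;
\item $\partial_i(a^*\varphi)=\sum_{j\in\Lambda}T^a_{ij}\,a^*(\partial_j\varphi)$ for each move $a$.
\end{enumerate}
\end{definition}

Axiom (d3) is the chain rule, and the calculus is sound for smooth interpretations. A derivation vanishes on idempotents: from $\partial p=2p\,\partial p$ we get $p\,\partial p=0$, and then $\partial p=0$. So each $\partial_i$ commutes with multiplication by an idempotent.

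\begin{remark}[The CHAD rule]
Write $\nabla=(\partial_i)_{i\in\Lambda}$, and suppose that a body $f$ satisfies $\nabla f^*w=Tf^*\nabla w$ for all $w$. Differentiating \eqref{eq:unfold} and applying Lemma~\ref{lem:basic}(a) gives
\[
 \nabla(\itr f)^*\psi=\fd_f(T,\nabla\psi).
\]
This is the clause for iteration in the transformation of \cite{LPV25}, here obtained as a theorem of the calculus.
\end{remark}

\subsection{Moving derivatives onto the primitives}
The \emph{jet variables} of sort $A$ are the expressions
\[
 x_j,\qquad \partial^\alpha h,\qquad \partial^\beta(a^*x_j),
\]
where $h$ is a function symbol of sort $A$, $a$ is a move out of $A$, and $\alpha,\beta$ are multi-indices in the $\ell+n_A$ directions of $A$, with $\beta\neq0$. Those of the third kind are said to \emph{belong to} $a$.

We define a signature in the sense of Section~\ref{sec:calculus}, called the \emph{jet signature}. A label of sort $A$ chooses at most one branch of each primitive out of $A$, and exactly one if the primitive is total. It also assigns rational values to the jet variables. All but finitely many of these values must be zero, as must the values of variables belonging to moves that are not chosen. The guard of $a$ indicates whether $a$ is chosen, and $O_A$ is generated by the guards and the jet variables.

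Since $\QQ$ is infinite, $O_A$ is a product of polynomial rings. There is one factor for each choice of branches, and it omits the variables belonging to the other moves. In the differential calculus, the guards of each primitive are orthogonal idempotents, and $\bar a\,\partial^\beta(a^*x_j)=\partial^\beta(a^*x_j)$. Hence we can read the observables as differential scalars so that axiom (v) holds. Scalars over the jet signature, called \emph{jet scalars}, can then be read as differential scalars, and derivable equations remain derivable.

\begin{lemma}\label{lem:eliminate}
Every differential scalar is derivably equal to a jet scalar.
\end{lemma}
\begin{proof}
Work modulo derivable equality in the differential calculus, and let $R'$ be the family of elements represented by jet scalars. It contains the generators and is closed under all operations other than the $\partial_i$. By Lemma~\ref{lem:tower}, it suffices to show, for any tower over the jet signature, that the $\partial_i$ map $R_n$ into $R'$ for all $n$. We use induction on $n$. By the Leibniz rule, we need only consider generators. The derivative of an idempotent is zero, and that of a jet variable is a jet variable or a constant.

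It remains to treat $v=\fd_f(M,\psi)$, where $f$ is a flowchart, and $M$, $\psi$ and their first derivatives have entries in $R'$. There are elements $T_{ij}$ with components in $R'$ such that
\[
 \partial_if^*w=\sum_jT_{ij}\,f^*(\partial_jw)\qquad\text{for all }w.
\]
At an exit, a jump or a call of a test, we take $T$ to be the identity matrix. At any other call, we take the sum of the $T^a$ over the branches $a$ of the primitive. This is correct by (d3), since $T^a=\bar a\,T^a$ and the guards are orthogonal.

Differentiating $v=Mf^*(\psi,v)$ now gives
\[
 \partial_iv=(\partial_iM)\,f^*(\psi,v)+\sum_jT_{ij}\,M\,f^*(\partial_j\psi,\partial_jv).
\]
Stack $v$ and the $\partial_iv$ into one vector $\hat v$, and define $\hat\psi$ in the same way. These equations say that $\hat v=\hat Mf^*(\hat\psi,\hat v)$, where $\hat M$ and $\hat\psi$ have entries in $R'$. Also $e_f\hat v=\hat v$, since $\partial_ie_f=0$. By Lemma~\ref{lem:basic}(a), $\hat v=\fd_f(\hat M,\hat\psi)$, and so its entries lie in $R'$.
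\end{proof}

\subsection{Completeness and decidability}
Following Plotkin \cite[Section~5]{Plo20}, we pass from jets to functions by multivariate Hermite interpolation. It states that, given finitely many distinct points of $\RR^n$ and finitely many prescribed values of partial derivatives $\partial^\alpha$ at each, there is a polynomial with those values.

\begin{theorem}[Completeness of the differential calculus]\label{thm:main}
Let $\varphi$ and $\varphi'$ be differential scalars of the same sort, over any differential signature. The following are equivalent:
\begin{enumerate}[(a)]
\item the equation $\varphi=\varphi'$ is derivable in the calculus of Definition~\ref{def:diff};
\item $\varphi$ and $\varphi'$ have the same germ at every point, under every smooth interpretation;
\item $\varphi$ and $\varphi'$ have the same value at every point, under every polynomial interpretation.
\end{enumerate}
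It is decidable, given the signature and the scalars, whether these conditions hold.
\end{theorem}
\begin{proof}
Soundness shows that (a) implies (b), and clearly (b) implies (c). Suppose that (a) fails. By Lemma~\ref{lem:eliminate}, $\varphi-\varphi'$ is derivably equal to a jet scalar $\chi$. Then $\chi=0$ is not derivable over the jet signature. By Theorem~\ref{thm:complete}, $\chi$ is non-zero at a point $w_0$ of a finite structure.

Let $V$ be a finite set of jet variables containing the coordinates and all those used in $\chi$. Keep the points of the structure, the chosen branches and the successors fixed. These data determine all executions. So the value of $\chi$ at $w_0$ is a non-zero polynomial in the values that the labels are free to assign to $V$. Multiply it by the differences $x_1(w)-x_1(w')$, over all pairs of distinct points of the same sort. The product is still a non-zero polynomial. We can therefore change the labels so that $\chi$ remains non-zero at $w_0$, and distinct points of a sort have distinct first coordinates.

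Place each point $w$ of sort $A$ at $(0,x(w))\in\RR^\ell\times\RR^{n_A}$, and choose disjoint open neighbourhoods of these positions. For a branch $a$ of a primitive that is not total, let its domain be the union of the neighbourhoods of the points at which $a$ is chosen. By Hermite interpolation, choose for each function symbol a polynomial whose derivatives in $V$ agree with the labels. For each move $a$, choose a polynomial map in the same way. At each point $w$ where $a$ is chosen, we prescribe its value to be the position of the $a$-successor of $w$, and its derivatives in $V$ to be those given by the label of $w$.

This is a polynomial interpretation. On the chosen positions, its primitives act as in the finite structure, and the guards and the variables in $V$ have the values given by the labels. Taking values of germs commutes with the algebra operations, substitution and folders. Hence $\chi$ has a non-zero value at the position of $w_0$. By soundness, so does $\varphi-\varphi'$, and (c) fails.

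To decide the conditions, first find $\chi$ by enumerating derivations. Then search in parallel for a derivation of $\varphi=\varphi'$ and for a finite structure over the jet signature in which $\chi$ is non-zero. Labels are finite rational data. Scalars can be evaluated effectively in a finite structure, since a loop that repeats a state never returns. By the above, exactly one of the two searches succeeds.
\end{proof}

Substitution gives zero where a program is undefined, but the calculus can also express equality of partial functions. A \emph{program expression} is built from rational numbers, coordinates and function symbols by sums, products, partial derivatives and precomposition with programs. When a program has a variant codomain, we precompose a tuple of expressions. A program expression denotes a smooth function on an open set in the ordinary way.

\begin{corollary}
It is decidable whether two program expressions denote the same partial function under every smooth interpretation.
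\end{corollary}
\begin{proof}
Put $\dom s=1$ for the generators, and define
\[
 \dom(s+t)=\dom(st)=\dom s\cdot\dom t,\qquad \dom(\partial_is)=\dom s,\qquad \dom(s\circ f)=f^*\dom s.
\]
By induction, $\dom s$ is the indicator of the domain of $s$. On that domain, $s$ has the same germs as the scalar $\tilde s$ obtained by replacing precomposition with substitution. So $s$ and $t$ denote the same partial function exactly when $\dom s=\dom t$ and $(\dom s)(\tilde s-\tilde t)=0$. Apply Theorem~\ref{thm:main}.
\end{proof}

\section{Complexity and limits}

Both results of this section use one sort $A$ of dimension one and one primitive $\op:A\to A\sqcup\dots\sqcup A$. Applying $\op$ repeatedly from a point spells a finite or infinite word of branches, which we call the \emph{word} of the point. Every finite word begins the word of a point under some smooth interpretation. To see this, let every branch add $1$, and choose the branches on small intervals around the integers.

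\subsection{The cost of nested folders}
A \emph{reset machine} has finitely many control states and finitely many counters, initially zero. Each transition increments a counter, decrements a positive counter, or resets a counter to zero. The problem of whether a reset machine can reach a given control state is not primitive recursive \cite{Sch10}. We adapt the reduction given for polynomial automata in \cite{BDSW17}.

\begin{proposition}\label{prop:hard}
The decision problem of Theorem~\ref{thm:main} is not primitive recursive, even for scalars without derivatives and with folders nested to depth two.
\end{proposition}
\begin{proof}
Given a reset machine, let $\op$ have a branch $a_0$ and a branch $\tau$ for each transition. Let $f$ be the body that applies $\op$, returns on $a_0$, and continues otherwise.

Represent the machine by a vector $(1,c,y)$, where $c$ lists the counters and $y$ is indexed by the control states. Let $\psi_0$ have $c=0$, with $y$ the unit vector of the initial state. For a transition $\tau$ from $s$ to $s'$, let $M_\tau$ be the integer matrix that performs its instruction on $c$, allowing negative values, and replaces $y$ by $y_s$ times the unit vector of $s'$. Put
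\[
 v=\fd_f\Bigl(\bar a_0\,1+\sum_\tau\bar\tau M_\tau,\ \psi_0\Bigr),\qquad
 w=\fd_f\Bigl(\prod_i(c_i+1),\ 1\Bigr),
\]
where the $c_i$ are the counter entries of $v$. Let $y_*$ be the entry of $v$ for the target state.

Both $v$ and $w$ vanish where the loop does not return. Suppose that it takes the branches $\tau_n,\dots,\tau_1,a_0$, in this order. Then $v=M_{\tau_n}\cdots M_{\tau_1}\psi_0$. So $y_*\ne0$ exactly when $\tau_1\cdots\tau_n$ is a path from the initial state to the target. Also, $w\ne0$ exactly when no counter takes the value $-1$ along this sequence, which means that all its decrements are legal. Thus $wy_*=0$ is valid exactly when the target is unreachable.
\end{proof}

\subsection{Products and recursion}
The source language of \cite{LPV25} has product types, and that paper proposes recursion as an extension. Classical arguments about program schemes \cite{LPP70,HPS83} show that Theorem~\ref{thm:main} extends to neither.

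\begin{proposition}\label{prop:limits}
Suppose that programs over uninterpreted primitives may use product types, or may use recursive procedures. In either case, the equations valid under all smooth interpretations do not form a recursively enumerable set.
\end{proposition}
\begin{proof}
The unsolvable instances of Post's correspondence problem do not form a recursively enumerable set. Take an instance $(\alpha_i,\beta_i)_i$ with non-empty words. Give $\op$ a branch for each index $i$, for each letter, and for two markers $\#$ and $\$$.

With products, a program $u$ can copy its input and advance the two copies separately. It translates the indices read by the first copy using $\alpha$, and those read by the second using $\beta$. It compares the translations letter by letter, keeping the unread parts of the current words in its finite control. So it can return exactly when the word of its input begins with $i_1\cdots i_n\#$ for a solution $i_1\cdots i_n$. Then $u^*1=0$ is valid exactly when there is no solution.

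With recursion, define a procedure that reads one symbol. On $\#$ it returns. On an index $i$ it calls itself and then reads the reversal of $\alpha_i$. It diverges on any unexpected symbol. From this procedure we obtain a program $u_\alpha$ that returns exactly when the word of its input begins with
\[
 i_1\cdots i_n\,\#\,(\alpha_{i_1}\cdots\alpha_{i_n})^{\mathrm{rev}}\,\$\qquad\text{for some }n\ge1 .
\]
Define $u_\beta$ similarly. Then $(u_\alpha^*1)(u_\beta^*1)=0$ is valid exactly when there is no solution.
\end{proof}

\section{Discussion and related work}

Iteration-extensivity, iterative folders and their use for reverse-mode differentiation are due to Lucatelli Nunes, Plotkin and V\'ak\'ar \cite{LPV25}. The semantics of branching by open domains follows Abadi and Plotkin \cite{AP20}. Galal and Lemay study axioms relating fixpoint operators to differentiation \cite{GL24}. We know of no earlier completeness theorem for differentiation in the presence of loops.

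The closest statement is Plotkin's theorem \cite{Plo20}, which gives completeness for polynomial interpretations, and decidability, for expressions without branching or loops. We borrow its use of Hermite interpolation. His function symbols can be applied to arbitrary tuples of expressions, whereas ours are applied to the current state, so neither theorem contains the other. Proposition~\ref{prop:limits} shows that some restriction on data flow is necessary once loops are allowed. For iteration alone, the complete equations are those of iteration theories \cite{BE93}. \'Esik and Labella show that initial algebras satisfy them up to isomorphism \cite{EL98}. Corollary~\ref{cor:maximal} is an analogue of the maximality results of \cite{SP00,Plo20}.

On idempotents, $f^*$ is the diamond modality of dynamic logic, and Lemma~\ref{lem:basic}(b) is its induction principle. Theorem~\ref{thm:complete} can thus be read as a ring-valued counterpart of completeness for propositional dynamic logic \cite{KP81}, for the deterministic structured programs studied in \cite{HR83}. Uniqueness rules also give complete calculi for weighted automata \cite{BMS13} and for weighted guarded programs \cite{VRS25}. There the weights are constants. Here the weight of a step may itself be computed by running other loops, and the results of different loops may be multiplied.

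Hilbert's basis theorem is an established tool for deciding polynomial invariants \cite{MS04}, equivalence of tree transducers \cite{SMK18} and zeroness of polynomial automata \cite{BDSW17}. Our decidability result belongs to this tradition. Lemma~\ref{lem:tensor} is a form of the description of the ideal of a product of varieties, which is also used in \cite{SMK18}. Closest in method is the work of Platzer and Tan \cite{PT18}. They use finite generation to reduce algebraic invariants of differential equations to a linear system, and they treat loops of algebraic programs with a general induction rule. In our setting the only induction available is the uniqueness of a linear fold along one deterministic loop. The rank argument of Proposition~\ref{prop:kernel} is what makes this sufficient.

Several questions remain. Our proof uses subtraction and the restriction maps $\sigma_f$, and we do not know whether the purely backward, biadditive fragment is complete by itself. It also uses commutative scalars, and so does not treat equations stated uniformly in the dimension. Finally, the lower bound of Proposition~\ref{prop:hard} depends on nested folders, so the complexity of comparing program expressions may be much lower.

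\begin{thebibliography}{99}

\bibitem{AP20} M.~Abadi and G.~D.~Plotkin, A simple differentiable programming language, \emph{Proc. ACM Program. Lang.} 4 (POPL), 2020.

\bibitem{BDSW17} M.~Benedikt, T.~Duff, A.~Sharad and J.~Worrell, Polynomial automata: zeroness and applications, \emph{LICS}, 2017.

\bibitem{BE93} S.~L.~Bloom and Z.~\'Esik, \emph{Iteration Theories}, Springer, 1993.

\bibitem{BMS13} M.~M.~Bonsangue, S.~Milius and A.~Silva, Sound and complete axiomatizations of coalgebraic language equivalence, \emph{ACM Trans. Comput. Log.} 14, 2013.

\bibitem{Elg75} C.~C.~Elgot, Monadic computation and iterative algebraic theories, \emph{Logic Colloquium '73}, North-Holland, 1975.

\bibitem{EL98} Z.~\'Esik and A.~Labella, Equational properties of iteration in algebraically complete categories, \emph{Theoret. Comput. Sci.} 195, 1998.

\bibitem{GL24} Z.~Galal and J.-S.~P.~Lemay, Combining fixpoint and differentiation theory, \emph{LICS}, 2024.

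\bibitem{HR83} J.~Y.~Halpern and J.~H.~Reif, The propositional dynamic logic of deterministic, well-structured programs, \emph{Theoret. Comput. Sci.} 27, 1983.

\bibitem{HPS83} D.~Harel, A.~Pnueli and J.~Stavi, Propositional dynamic logic of nonregular programs, \emph{J. Comput. System Sci.} 26, 1983.

\bibitem{KP81} D.~Kozen and R.~Parikh, An elementary proof of the completeness of PDL, \emph{Theoret. Comput. Sci.} 14, 1981.

\bibitem{LPV25} F.~Lucatelli Nunes, G.~Plotkin and M.~V\'ak\'ar, Unraveling the iterative CHAD, arXiv:2505.15002, 2025.

\bibitem{LSV26} F.~Lucatelli Nunes, D.~Simm and M.~V\'ak\'ar, Simply typed reverse-mode automatic differentiation with variants: denotational correctness via idempotent completion, arXiv:2607.14453, 2026.

\bibitem{LPP70} D.~C.~Luckham, D.~M.~R.~Park and M.~S.~Paterson, On formalised computer programs, \emph{J. Comput. System Sci.} 4, 1970.

\bibitem{MS04} M.~M\"uller-Olm and H.~Seidl, Computing polynomial program invariants, \emph{Inform. Process. Lett.} 91, 2004.

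\bibitem{PT18} A.~Platzer and Y.~K.~Tan, Differential equation axiomatization: the impressive power of differential ghosts, \emph{LICS}, 2018; arXiv:1802.01226.

\bibitem{Plo20} G.~D.~Plotkin, A complete equational axiomatisation of partial differentiation, \emph{MFPS}, 2020; arXiv:2006.06415.

\bibitem{Sch10} Ph.~Schnoebelen, Revisiting Ackermann-hardness for lossy counter machines and reset Petri nets, \emph{MFCS}, 2010.

\bibitem{SMK18} H.~Seidl, S.~Maneth and G.~Kemper, Equivalence of deterministic top-down tree-to-string transducers is decidable, \emph{J. ACM} 65, 2018.

\bibitem{SP00} A.~Simpson and G.~Plotkin, Complete axioms for categorical fixed-point operators, \emph{LICS}, 2000.

\bibitem{VRS25} S.~Van Koevering, W.~R\'o\.zowski and A.~Silva, Weighted GKAT: completeness and complexity, arXiv:2504.20385, 2025.

\end{thebibliography}

\end{document}
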